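# How Many Games Defeat Completely Uncoupled Dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Babichenko proved that no completely uncoupled dynamic with finite memory leads to pure Nash equilibria, with frequency 1 almost surely, in almost every game that has one. We determine how small the exceptional set of games can be. For fixed action sets and $S$ memory states per player, its optimal measure is $2^{-\Theta(S)}$. The upper bound uses deterministic strategies that know neither the player's index nor the exact number of players. The lower bound holds for randomized strategies that know both.

Approximate equilibria also have an exceptional set. If sufficiently many players with $m$ actions use the same finite automaton, this set has positive measure for every $\varepsilon<1-1/m$, and the threshold is sharp.

Finally, consider ordinal strategies with unrestricted memory that converge in every generic $2\times2$ game with a pure equilibrium. Their optimal exceptional measure among $n$-player two-action games is $(252(1-1/e)+o(1))\,12^{-n}$.

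## 1 Introduction

In a *completely uncoupled dynamic*, each player of a repeated game observes only his own actions and payoffs. This is more restrictive than the uncoupledness of Hart and Mas-Colell [8], where he also knows his payoff function and sees the others' actions. The following results are the closest to ours.

- Regret testing (Foster and Young [5], Germano and Lugosi [6]) and trial-and-error learning (Young [13]) spend $1-\varepsilon$ of the time at approximate and at pure equilibria, respectively, in generic games that have them.

- Babichenko [2] asks for frequency 1 with finite memory. For pure Nash equilibria (PNE), every such dynamic fails on a set of games of positive measure. For Nash $\varepsilon$-equilibria, he constructs dynamics that fail on a set of arbitrarily small measure, and shows that failure in some game is unavoidable when $\varepsilon\le1/8$. The games in this last argument are non-generic. The journal version [3] rules out almost sure convergence of play to PNE in almost all games, even with unrestricted memory.

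- Johnston, Savery, Scott and Tarbush [9] show that a simple uncoupled dynamic converges almost surely in all but an exponentially small fraction of the generic many-player games that have a PNE. That dynamic observes the other players' actions. The payoff-based rules to which their results also apply are at equilibrium only most of the time.

- Babichenko [4] counts the automaton states needed to reach a PNE when actions are observed.

The negative theorem of [2] concerns *almost every* game, whereas its positive theorem concerns *all but a small measure* of games. This leaves two questions.

1. How large must the exceptional set for pure equilibria be?
2. Can the exceptional set for $\varepsilon$-equilibria be made null?

The first set can be made arbitrarily small, and we find the optimal rate. The second cannot be made null in games with enough players, unless $\varepsilon$ is so large that uniform randomization already works. Thus, for such games and such $\varepsilon$, neither notion of genericity separates pure from approximate equilibria.

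| Setting | Known from [2, 3] | This paper |
|---|---|---|
| PNE, $S$ states, fixed action sets | Positive measure for some action sets | Optimal measure $2^{-\Theta(S)}$ |
| Nash $\varepsilon$-equilibria, a common finite automaton | Some game fails if $\varepsilon\le1/8$ | Positive measure if $\varepsilon<1-1/m$, with $m$ actions and enough players |
| PNE, two actions, ordinal strategies that solve the generic $2\times2$ games | Positive measure | Optimal measure $\sim252(1-1/e)12^{-n}$ |

Several tools come from earlier work. Signalling through payoffs, and letting identical players copy one history, come from [2]. The latter argument is classical for anonymous networks (Angluin [1]). Our construction uses a knockout election of the kind familiar from beeping networks, where Gilbert and Newport [7] relate the number of states to the probability of error. Their probability is over coin tosses; ours is over games, and in a non-exceptional game no error is allowed. The main lower bound combines the fooling-set argument for comparing two numbers [10] with the standard fact that an injective computation cannot enter a cycle from outside (see [11]).

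Section 2 describes the model. Sections 3 and 4 give the lower and upper bounds for pure equilibria. Section 5 treats ordinal strategies, and Section 6 treats $\varepsilon$-equilibria. The proofs are in Section 7, followed by a discussion.

## 2 The Model

### 2.1 The Game

The players are $N=\{1,\dots,n\}$, where $n\ge2$. Player $i$ has the action set $A^i=\{0,\dots,m_i-1\}$, where $m_i\ge2$, and $A=\prod_iA^i$. A game is a profile $u$ of functions $u^i:A\to[0,1]$. A mixed profile is a *Nash $\varepsilon$-equilibrium* if no player gains more than $\varepsilon$ by deviating.

Sets of games on $A$ are measured by Lebesgue measure. Equivalently, all payoffs are drawn independently and uniformly from $[0,1]$. Logarithms are to base 2.

### 2.2 The Dynamic Setup

A finite-memory strategy is an *automaton*, with a finite set of states and an initial state $q_0$. In state $q$ the player draws an action $a$ from a mixed action $\sigma(q)$. He receives a payoff $x$, and draws his next state from a distribution that is a Borel function of $(q,a,x)$. Write $\mathrm{Next}(q,a,x)$ for its support. The players randomize independently.

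An automaton has *deterministic updates* if every set $\mathrm{Next}(q,a,x)$ is a singleton. It is *deterministic* if, in addition, every $\sigma(q)$ is pure. An automaton with $S$ states uses $\log S$ bits.

As in [2], a *strategy mapping* assigns a strategy to each individual action set, so players with equal action sets use equal strategies. An arbitrary *profile* of automata is more general: it may depend on $A$ and on the players' indices.

### 2.3 Convergence and Exceptional Sets

A profile $f$ *leads to PNE* in $u$ if the frequency of periods in which a PNE is played tends to 1 almost surely. It *leads to Nash $\varepsilon$-equilibria* if the same holds for the periods in which the current states prescribe such an equilibrium.

The *exceptional measure* $\mathrm{ex}(f)$ is the measure of the games on $A$ that have a PNE but in which $f$ does not lead to PNE. Similarly, $\mathrm{ex}_\varepsilon(f)$ is the measure of the games in which $f$ does not lead to Nash $\varepsilon$-equilibria.

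The joint state is a finite Markov chain. Its *graph* consists of the transitions of positive probability. The ergodic theorem gives the following criterion.

> **(R)** The profile $f$ leads to PNE if and only if every action profile that can be played at a reachable recurrent state is a PNE. It leads to Nash $\varepsilon$-equilibria if and only if every reachable recurrent state prescribes one.

### 2.4 Classes of Payoffs

Two payoffs $x,y$ belong to the same *class* of an automaton if $\mathrm{Next}(q,a,x)=\mathrm{Next}(q,a,y)$ for all $q,a$. Classes are Borel sets, and moving payoffs within their classes does not change the graph. With at most $S$ states and $m$ actions, the number of classes is at most

$$T=\begin{cases}2^{mS^2}&\text{in general,}\\ S^{mS}&\text{with deterministic updates.}\end{cases}\tag{1}$$

## 3 Impossibility Results for Pure Nash Equilibrium

**Theorem 1.** *For every $A$, every profile $f$ of automata with at most $S$ states each satisfies*
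$$\mathrm{ex}(f)\ge2^{-6n|A|S}.$$
*This holds even if we count only games in which every player has a strictly dominant action.*

Counting classes would give an exponent of order $S^2$. To obtain a linear exponent, the proof finds a set of failures described by only $O(S)$ bits of information about each player's transitions.

Theorem 1 becomes weak when $n$ is large. The next bound becomes stronger.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For $n$ players with two actions each, every profile $f$ of automata with at most $S$ states satisfies*
$$\mathrm{ex}(f)\ge c\,\min\{1,n/T\}^2,$$
*where $T$ is given by (1) with $m=2$.*

## 4 Possibility Result for Pure Nash Equilibrium

Theorems 9 and 10 of [2] obtain a small exceptional set by assuming distinct action sets or additional information. These assumptions can be dropped, because the payoffs themselves can be used to tell the players apart. Like the positive results of [2], ours uses upper bounds on the numbers of players and actions.

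**Theorem 3.** *Let $n,m\ge2$ and $0<\eta<1$. There is a strategy mapping into deterministic automata with $O(m^2\log(nm/\eta))$ states whose exceptional measure is at most $\eta$ on every $A$ with at most $n$ players and at most $m$ actions per player.*

*Moreover, outside a set of measure at most $\eta$, if the game has a PNE then play is constant at a PNE after $O(|A|\,n(n+m)\log(nm/\eta))$ periods.*

**Corollary 4.**

1. *Fix $A$. The infimum of the exceptional measure over automata with at most $S$ states is $2^{-\Theta(S)}$ as $S\to\infty$. Equivalently, measure $\eta$ requires and is achieved by $\Theta(\log(1/\eta))$ states as $\eta\to0$. This holds both for strategy mappings and for arbitrary profiles, whether deterministic or randomized.*

2. *Consider $n$ players with two actions each, and let $n/\eta\to\infty$ with $\eta<c$. With deterministic updates, the least memory that achieves exceptional measure at most $\eta$ is $(1+o(1))\log\log(n/\eta)$ bits. Random updates save at most a factor of $2+o(1)$.*

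## 5 Pure Nash Equilibria and Ordinal Strategies

The strategies of Theorem 3 read the digits of payoffs. Suppose now that payoffs only represent preferences. A strategy is *ordinal* if its mixed action depends only on the player's past actions and on the order relations among his past payoffs. In this section memory is unrestricted, every player has two actions, and one strategy is used by all players for all $n$.

Following [3], we say that the strategy *converges* in a game if, almost surely, play is eventually constant at a PNE. Let $\mathrm{ex}^*(n)$ be the measure of the $n$-player games that have a PNE but in which the strategy does not converge.

A game is *generic* if each player's payoffs are all distinct. Up to order there are $24^2=576$ generic $2\times2$ games. One eighth of them have a best-reply cycle, and the other 504 have a PNE.

**Theorem 5.** *If an ordinal strategy converges in $r$ of these 504 games, then, as $n\to\infty$,*
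$$\mathrm{ex}^*(n)\ge\Big(\frac r2\Big(1-\frac1e\Big)-o(1)\Big)12^{-n}.$$
*There is an ordinal strategy that converges in all 504 games and satisfies*
$$\mathrm{ex}^*(n)=\Big(252\Big(1-\frac1e\Big)+o(1)\Big)12^{-n}.$$

## 6 Nash ε-equilibrium

With $m$ actions per player, uniform randomization is a Nash $(1-1/m)$-equilibrium of every game. With enough players, no finite-memory strategy mapping improves on this guarantee, even if a null set of games is ignored.

**Theorem 6.** *Let $m\ge2$ and $0<\varepsilon<1-1/m$, and put $\gamma=(1-1/m-\varepsilon)/4$. There is $n_0=n_0(m,\varepsilon)$ with the following property. If $n\ge n_0$ players with $m$ actions each use the same automaton with $S$ states, then*
$$\mathrm{ex}_\varepsilon(f)\ge(\gamma/T)^{nm^n}>0,$$
*where $T$ is given by (1). The automaton may depend on $n$.*

This strengthens Theorem 13 of [2] in two ways: the constant $1/8$ becomes the optimal one, and failure occurs on a set of positive measure. It also shows that Theorem 12 of [2] cannot be extended to almost every game. The memory used in that theorem can, however, be reduced.

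**Proposition 7.** *Fix $n,m\ge2$ and $\varepsilon>0$. For $0<\eta\le1/2$ there is a strategy mapping, with deterministic updates and $O(\log(1/\eta))$ states, such that $\mathrm{ex}_\varepsilon\le\eta$ on every $A$ with at most $n$ players and at most $m$ actions per player.*

Fix $n,m,\varepsilon$ as in Theorem 6, and consider strategy mappings with deterministic updates. That theorem shows that $\mathrm{ex}_\varepsilon\le\eta$ forces $S\log S=\Omega(\log(1/\eta))$. Pure and approximate equilibria therefore require asymptotically the same memory, namely $(1+o(1))\log\log(1/\eta)$ bits.

## 7 Proofs

We use the following result of Rinott and Scarsini [12]: the probability $p_n$ that a random $n$-player two-action game has no PNE tends to $1/e$.

### Proof of Theorem 1

Put $L=2^S+1$ and $h=1/(2L+1)\ge2^{-S-2}$. Let $I_0<I_1<\dots<I_{2L}$ be consecutive open intervals of length $h$ in $[0,1]$. For player $i$ and $1\le l\le L$, define the box
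$$B_l=I_{2l-1}\times I_{2l}\times I_0^{\,m_i-2}\subset[0,1]^{A^i}.$$
For every vector in a box, action 1 has the strictly highest payoff.

Given $z\in[0,1]^{A^i}$, imagine that player $i$ is alone and receives $z_a$ whenever he plays $a$. This defines a graph $G_z$ on his states. It has an edge from $q$ to $q'$ labelled $a$ whenever $\sigma(q)(a)>0$ and $q'\in\mathrm{Next}(q,a,z_a)$. Let $R(z)$ be the set of states reachable from $q_0$ in $G_z$.

For a payoff $x$, let $D(x)$ be the largest set $D$ of states such that every $q\in D$ plays 0 with probability 1 and satisfies $\mathrm{Next}(q,0,x)\subseteq D$. A largest such set, possibly empty, exists because the property is preserved by unions. Call $z$ *trapping* if $R(z)\cap D(z_0)\ne\emptyset$.

These objects depend only on the classes of the coordinates of $z$, so all the sets below are measurable.

**Case 1: for some player $i$, at least half of every box is non-trapping.**

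For each $l$ there is a set of states $R_l$ such that the non-trapping vectors with $R(z)=R_l$ fill at least a fraction $2^{-S-1}$ of $B_l$. Since $L>2^S$, there are $l<l'$ with $R_l=R_{l'}=R$.

Let $X_a$ be the set of payoffs $x$ such that $\mathrm{Next}(q,a,x)\subseteq R$ for every $q\in R$ with $\sigma(q)(a)>0$. For $a=0$, require also that $R\cap D(x)=\emptyset$. The product $\prod_aX_a$ contains every non-trapping vector with $R(z)=R$. Hence each of the sets
$$Y_0=X_0\cap I_{2l'-1},\qquad Y_1=X_1\cap I_{2l},\qquad Y_a=X_a\cap I_0\quad(a\ge2)$$
has measure at least $h2^{-S-1}$.

Consider the games in which $u^i(a)\in Y_{a^i}$ for every $a\in A$, and every other player gets more than $1/2$ from action 0 and less than $1/2$ from his other actions. Their measure is at least $(h2^{-S-1})^{n|A|}$. Since $2l'-1>2l$, action 0 is strictly dominant for everyone. The only PNE is therefore $\mathbf 0=(0,\dots,0)$.

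In such a game player $i$ never leaves $R$. Suppose that $f$ leads to PNE, and take a reachable recurrent class. By (R), only $\mathbf 0$ is played there. The states of player $i$ in this class thus form a nonempty subset of $R\cap D(u^i(\mathbf 0))$. This contradicts $u^i(\mathbf 0)\in X_0$.

**Case 2: every player has a box of which at least half is trapping.**

Fix a player and such a box. For each trapping $z$ in it, choose by a fixed rule a shortest labelled path $q_0,q_1,\dots,q_s$ in $G_z$ from $q_0$ to $D(z_0)$. The *signature* of $z$ consists of:

- the set $D=D(z_0)$;
- the set $P=\{q_0,\dots,q_{s-1}\}$, which is disjoint from $D$;
- the label $\alpha(q)$ of the path edge leaving $q$, for each $q\in P$;
- the label $\beta(q)$ of the path edge entering $q$, for each $q\in P\setminus\{q_0\}$.

The signature does not record the order of the path. Consequently there are at most $(m_i^2+2)^S\le4^{m_iS}$ signatures. Some signature $(D^i,P^i,\alpha^i,\beta^i)$ is shared by a set $Z^i$ of vectors of measure at least $\frac12h^{m_i}4^{-m_iS}$. For $z\in Z^i$, let $\nu^i_z$ send each state of $P^i$ to its successor on the path of $z$. This map is injective and never takes the value $q_0^i$.

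Consider the games in which $u^i(\cdot,a^{-i})\in Z^i$ for all $i$ and $a^{-i}$. There are $|A|/m_i$ independent conditions for player $i$, so these games have measure at least $(h2^{-2S-1})^{n|A|}$. In each of them action 1 is strictly dominant for everyone. A player who enters $D^i$ plays 0 forever, whatever the others do. It therefore suffices to show that some player enters $D^i$ with positive probability.

If some $P^i$ is empty, that player starts in $D^i$. Otherwise, for a joint state $q\in\mathcal P=\prod_iP^i$, put $a=(\alpha^i(q^i))_i$ and define
$$F(q)^i=\nu^i_{u^i(\cdot,a^{-i})}(q^i).$$
The transition from $q$ to $F(q)$ has positive probability.

Suppose that $F(q)\in\mathcal P$. Then $q$ can be recovered from $F(q)$. Indeed, the equations $a^i=\beta^i(F(q)^i)$ determine the whole action profile $a$. This determines which injective map was applied to each coordinate, and hence determines $q$.

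The initial joint state is not a value of $F$. Its orbit therefore cannot repeat a state while it remains in $\mathcal P$: the first repetition would give either a predecessor of the initial state or a state with two predecessors. Since $\mathcal P$ is finite, the orbit leaves it. At that step some player enters $D^i$.

In both cases $f$ fails on a set of measure at least $2^{-(3S+3)n|A|}\ge2^{-6n|A|S}$. ∎

### Proof of Theorem 2

Draw a random game $u$. Obtain a game $v$ by independently redrawing each payoff $u^i(a)$, uniformly within its class for player $i$'s automaton. Both games are uniformly distributed. Given all the classes, they are independent and identically distributed, and they have the same graph. By (R), if they have unique PNE that differ, then $f$ fails in at least one of them. Thus
$$2\,\mathrm{ex}(f)\ge\Pr(u\text{ and }v\text{ have unique and different PNE}).\tag{2}$$

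A game orients each edge of the cube $\{0,1\}^n$ towards the endpoint preferred by the player whose action changes. Its PNE are the sinks. Different edges involve disjoint sets of payoffs, so their pairs of orientations in $u$ and $v$ are independent.

The two payoffs on an edge of player $i$ lie in the same class with probability at least $1/T$. In that event the two games disagree on the edge with probability $1/2$. Hence the probability $\rho_i$ of disagreement is at least $1/(2T)$. By symmetry, the edge points to a specified endpoint in both games with probability $(1-\rho_i)/2$. A specified profile is therefore a PNE of $u$ but not of $v$ with probability $\theta2^{-n}$, where
$$\theta=1-\prod_i(1-\rho_i)\ge1-e^{-n/(2T)}\ge\tfrac14\min\{1,n/T\}.$$

Let $a\ne b$ be profiles with an even number of ones. Let $E_{ab}$ be the event that $a$ is a PNE of $u$ but not of $v$, and $b$ is a PNE of $v$ but not of $u$. The two profiles share no edge, so $\Pr(E_{ab})=\theta^24^{-n}$.

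Let $V$ consist of $a$, $b$ and their neighbors. The event that neither game has a PNE outside $V$ is independent of $E_{ab}$. Its probability is at least the probability that neither game has any PNE. By conditional independence and Jensen's inequality, this is at least $p_n^2$.

Each of the at most $2n$ neighbors has at least $n-2$ edges that touch neither $a$ nor $b$. Given $E_{ab}$, the probability that some neighbor is a PNE of either game is thus at most $16n2^{-n}$. It follows that, given $E_{ab}$, the unique PNE of $u$ and $v$ are $a$ and $b$ with probability at least $p_n^2-16n2^{-n}$.

These outcomes are disjoint for the $2^{n-1}(2^{n-1}-1)\ge4^n/8$ ordered pairs $(a,b)$. For large $n$, (2) gives
$$2\,\mathrm{ex}(f)\ge\tfrac18\theta^2\,(p_n^2-16n2^{-n}).$$
Since $p_n\to1/e$, this proves the theorem for all $n$ above an absolute constant. For the finitely many remaining $n$, apply Theorem 1 and decrease $c$. This is possible because $T\ge S^{2S}$ grows faster than every exponential in $S$. ∎

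### Proof of Theorem 3

Put $k=\lceil\log(4n^2m/\eta)\rceil$ and $K=8k$. Digits are binary digits after the point. For a set $B$ of players, let $e_B$ be the profile in which the members of $B$ play 1 and the others play 0. For each set used below, a player stores only whether he belongs to it.

**Polling a set $B$.** For $j=2,\dots,K+1$, the players play $e_\emptyset$ and then $e_B$. Each compares the $j$th digits of his two payoffs. He concludes that $B$ is nonempty if he ever sees a difference.

The poll is always correct when $B$ is empty. For a fixed nonempty $B$, the probability that some player draws the wrong conclusion is at most $n2^{-K}$.

**A race in a nonempty set $B$.** Initially the racers are the members of $B$. For each $j=2,\dots,K+1$ there are two periods. In the first, everyone plays 0, and each racer reads the $j$th digit of his payoff. In the second, the racers who read 1 play 1, and everyone else plays 0. A racer withdraws if the $j$th digit of his payoff was 0 in the first period and is 1 in the second.

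Some racer always remains. Those who read 1 stay, and if nobody reads 1 then the two profiles coincide and nobody withdraws.

Now fix $B$, and consider two racers who are present at step $j$. Given all digits in earlier positions, their digits in the first period differ with probability $1/2$. If they do, the second profile is not $e_\emptyset$, and the one who read 0 withdraws with conditional probability $1/2$. Hence more than one racer remains at the end with probability at most $\binom n2(3/4)^K$.

**A pass through the players.** Start with $R$ equal to the set of all players. While a poll finds $R$ nonempty, perform the following two steps.

1. Set $C=R$. *Examine* $C$: play $e_C$, divide $C$ into $C_0$ and $C_1$ according to the first digit of each member's payoff, and poll both parts. If both are nonempty, replace $C$ by $C_1$ and examine it. Otherwise call $C$ a *block* and remove it from $R$.
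2. While a poll finds members of this block who have not had a turn, hold a race among them. The winner takes a *turn*, as described below.

**Claim.** Outside a set of games of measure at most $\eta/4$, every pass gives each player exactly one turn, one player at a time and always in the same order. In addition, all polls of singletons are correct.

To prove this, first run step 1 repeatedly with correct answers supplied to all its polls. The examined sets and the blocks then depend only on first digits, and there are at most $n^2$ examinations. When a set $C$ is examined for the first time, the digits at $e_C$ have not been read before. If $|C|>k$, its members' digits all agree with conditional probability at most $2^{-k}$. Thus all blocks have size at most $k$, except with probability $n^22^{-k}\le\eta/8$.

Condition on first digits for which this holds. Let $\mathcal F$ consist of the nonempty sets $R,C_0,C_1$ that occur, together with all nonempty subsets of the blocks. Then
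$$|\mathcal F|\le n+2n^2+n2^k\le4n2^k.$$
Polls and races use only later digits, which are independent of the conditioning. Since $(3/4)^8<1/8$, the probability that a poll or a race fails for some set in $\mathcal F$ is at most
$$4n2^k\cdot n^2(3/4)^K\le4n^34^{-k}\le\eta/8.$$
If none fails, induction over the steps shows that the actual pass produces these blocks, and polls or races only sets in $\mathcal F\cup\{\emptyset\}$. The procedure is deterministic, so the order is the same in every pass. This proves the claim.

**The search.** Each player stores his coordinate of a candidate profile $y$, initially 0. The players alternate between two kinds of pass.

In a *testing pass*, the turn of player $i$ is as follows. For each $b=0,\dots,m-1$ and each $j=1,\dots,K$, the players play $y$, and then play $y$ with $i$'s action replaced by $\min\{b,m_i-1\}$. By reading the $j$th digits in order, player $i$ compares the two payoffs truncated to $K$ digits. At the end of his turn he uses a poll to announce whether he found a strict improvement. If nobody announces one during the pass, everyone plays $y$ forever.

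Otherwise an *increment pass* follows. All players start with a carry bit equal to 1. In his turn, player $i$ adds the carry to $y^i$ modulo $m_i$, and announces the new carry by a poll. Since the order of turns is fixed, successive candidates run through all of $A$.

On the event in the claim, the search stops at a PNE of the truncated game whenever there is one. Every PNE of $u$ is a PNE of the truncated game. It remains to bound the probability that truncation creates another.

At a fixed profile, player $i$ best replies in the truncated game with probability
$$2^{-K}\sum_{l=1}^{2^K}(l2^{-K})^{m_i-1}\le\frac1{m_i}+2^{-K}.$$
The expected number of PNE is therefore at most $(1+m2^{-K})^n$ after truncation, and it is exactly 1 before truncation. An additional PNE appears with probability at most
$$(1+m2^{-K})^n-1\le2nm2^{-K}\le\eta/4.$$
Together with the claim, this bounds the exceptional measure by $\eta$.

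**Memory and time.** No loop over digit positions is nested inside another. A player stores one digit position, the index $b$, his action $y^i$, and a bounded amount of further data: his place in the program, one digit, and flags. This requires $O(m^2K)$ states. Each pass takes $O(n(n+m)K)$ periods, and a successful search takes at most $2|A|$ passes. ∎

### Proof of Corollary 4

Part 1 combines Theorems 1 and 3. In part 2, Theorem 3 gives the upper bound $\log\log(n/\eta)+O(1)$. If $\mathrm{ex}(f)\le\eta<c$, then Theorem 2 gives
$$T\ge n\sqrt{c/\eta}\ge\sqrt{cn/\eta}.$$
By (1), this implies $S\log S=\Omega(\log(n/\eta))$ with deterministic updates, and $S^2=\Omega(\log(n/\eta))$ in general. Taking logarithms completes the proof. ∎

### Proof of Theorem 5

Let $B$ range over the $2^{n-1}-1$ proper subsets of $N$ that contain player 1. The four *$B$-profiles* are those that are constant on $B$ and constant on its complement. For a generic ordinal $2\times2$ game $v$, let $E_{B,v}$ be the event that every member of $B$ ranks these profiles as the row player of $v$ does, and every other player ranks them as the column player does. Then
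$$\Pr(E_{B,v})=24^{-n}.\tag{3}$$

For a fixed $B$ these events are disjoint. For $B\ne B'$, the two sets of four profiles have only the two constant profiles in common. Given a ranking of each set, a ranking of their union is determined by how the two remaining pairs interleave. There are at most six interleavings, so
$$\Pr(E_{B,v}\cap E_{B',v'})\le(6/6!)^n=120^{-n}.\tag{4}$$

Next we show that, uniformly in $B$ and $v$,
$$\Pr(u\text{ has a PNE}\mid E_{B,v})\to1-1/e,\qquad \Pr(\text{some $B$-profile is a PNE}\mid E_{B,v})\to0.\tag{5}$$

Under the conditioning, the payoff functions of different players remain independent. Each payoff is either uniform or an order statistic of four uniform variables, so its mean is at most $4/5$. At any profile $a$, the deviations of at least $n-4$ players lead to profiles that are not $B$-profiles. For such a player $i$, the payoff after deviating is uniform and independent of $u^i(a)$. Hence $a$ is a PNE with conditional probability at most $(4/5)^{n-4}$.

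Let $V$ consist of the $B$-profiles and their neighbors. Since $|V|\le4(n+1)$, the probability of a PNE in $V$ tends to 0, with or without the conditioning. The existence of a PNE outside $V$ is independent of $E_{B,v}$. Now (5) follows from $p_n\to1/e$.

**The lower bound.** Suppose that the strategy converges in $v$. There are only countably many eventually constant plays, so one of them has positive probability. This probability is $\pi_1\pi_2$, where $\pi_j>0$ is the product, over all periods, of the probabilities that player $j$ assigns to his actions along that play.

In a game in $E_{B,v}$, let all members of $B$ follow the row player's actions, and all other players follow the column player's. Each player then observes the same order relations as the player he copies. This play therefore has probability $\pi_1^{|B|}\pi_2^{n-|B|}>0$, and it is eventually constant at a $B$-profile. Thus the game is exceptional if it has a PNE but no $B$-profile is one.

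Apply the Bonferroni inequality over all $B$ and the $r$ games $v$. By (3)–(5),
$$\mathrm{ex}^*(n)\ge r(2^{n-1}-1)24^{-n}(1-1/e-o(1))-O(4^n120^{-n}).$$
The last term is $O(30^{-n})$, which gives the stated bound.

**The strategy.** We may restrict attention to generic games. In such a game a set $B$ can be polled without error by an ordinal strategy: play $e_\emptyset$ and $e_B$, and check whether the two payoffs are equal.

The players maintain a partition into numbered groups, starting with a single group. Each knows the number $k$ of groups and the number of his own group. They repeat the following steps.

1. They play all $2^k$ profiles that are constant on each group.
2. For each group and each pair of these profiles, they poll the members who prefer the first profile and the members who prefer the second. If both sets are nonempty, they split the group accordingly and return to step 1.
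3. Otherwise every group has a common ranking, which everyone has learned from the polls. These rankings define a game among the groups. If $k\ge2$ and this game has a PNE, they play its lexicographically first PNE forever.
4. If they have not stopped, every player tosses a coin, and both outcomes are polled in every group. They repeat this until some group has both outcomes, split the first such group, and return to step 1.

Suppose that $u$ has a PNE. Step 4 ends almost surely unless all groups are singletons. If they are all singletons, step 3 selects a PNE of $u$. So the procedure stops almost surely, and it can err only by stopping with $2\le k<n$ groups. In particular it never errs when $n=2$.

Stopping with two groups requires an event $E_{B,v}$ in which $v$ is one of the 504 games. By (3) and (5), the games with a PNE in which this is possible have measure at most
$$504\cdot2^{n-1}24^{-n}(1-1/e+o(1))=(252(1-1/e)+o(1))12^{-n}.$$

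There are at most $\binom nkk^{n-k}$ partitions into $k$ groups. For each of them, the rankings agree within all groups with probability $((2^k)!)^{-(n-k)}$. The ratio $k/(2^k)!$ decreases in $k$ and equals $1/13440$ at $k=3$. Splitting the sum at $k=n/2$, we get
$$\sum_{k=3}^{n-1}\binom nk\Big(\frac{k}{(2^k)!}\Big)^{n-k}\le2^n\,13440^{-n/2}+\frac{n2^n}{(2^{\lfloor n/2\rfloor})!}=o(12^{-n}).$$
This proves the upper bound. The lower bound with $r=504$ gives equality. ∎

### Proof of Theorem 6

Put $\varepsilon'=\varepsilon+2\gamma<1-1/m$ and $\kappa=(1-\varepsilon')/2$. Choose $k$ such that
$$(1-1/m)\big(1-2(1-\kappa)^k\big)>\varepsilon',\tag{6}$$
and let $n_0=2k+1$.

There are sets $X_0\subseteq[0,\gamma]$ and $X_1\subseteq[1-\gamma,1]$, each contained in a single class and each of measure at least $\gamma/T$. For a game $g$ with payoffs in $\{0,1\}$, let
$$U(g)=\{u:\ u^i(a)\in X_{g^i(a)}\text{ for all }i,a\}.$$
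This set has measure at least $(\gamma/T)^{nm^n}$. All its games have the same graph, which we call the graph of $g$.

Call $g$ *solved* if $f$ leads to Nash $\varepsilon$-equilibria in at least one game of $U(g)$. The payoffs of that game are within $\gamma$ of those of $g$. By (R), every reachable recurrent state in the graph of a solved game $g$ therefore prescribes a Nash $\varepsilon'$-equilibrium of $g$. It suffices to find a game that is not solved.

**The first game.** Form $k$ pairs of players and choose one further player, the *observer*. Any remaining players always receive 0. Associate the bit 0 with action 0, and the bit 1 with every other action. Let $\omega_j$ be the sum modulo 2 of the bits played by pair $j$. In the game $g$, the members of pair $j$ receive $\omega_j$ and $1-\omega_j$, and the observer receives $\omega_1$. We may assume that $g$ is solved.

The possible transitions of the first pair and the observer do not depend on anyone else. Let $\mathcal C$ be a reachable recurrent class of their three-player graph. Every state of $\mathcal C$ is the projection of a reachable recurrent state of the full graph. To see this, lift a path into $\mathcal C$, continue to a recurrent class of the full graph, and then lift a path within $\mathcal C$ to the required state.

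Let $\Pi$ be the projection of $\mathcal C$ to the pair. It is closed under the pair's transitions, and at each of its states both members are $\varepsilon'$-best replying. We claim that at every state of $\Pi$,
$$\kappa\le\Pr(\omega_1=0)\le1-\kappa.\tag{7}$$
Suppose that one value of $\omega_1$ has probability greater than $1-\kappa$. The member who loses at this value earns less than $\kappa$. Since the two bits are independent, his opponent's bit takes some value with probability greater than $1-\kappa$. He can therefore earn more than $1-\kappa$ by deviating. The gain exceeds $1-2\kappa=\varepsilon'$, which proves (7).

Let $O$ be the projection of $\mathcal C$ to the observer. By (7), at every state of $\mathcal C$ and after each of his possible actions, he can receive a payoff from either $X_0$ or $X_1$. Thus $O$ is closed under all his transitions with such payoffs. Since $\mathcal C$ is strongly connected, these transitions lead from every state of $O$ to every other. Fix $q^*\in O$ and an action $a^*$ with $\sigma(q^*)(a^*)\le1/m$.

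**The second game.** Obtain $g'$ from $g$ by changing only the observer's payoff. If $\omega_1=\dots=\omega_k$, he receives their common value. Otherwise he receives 1 for playing $a^*$ and 0 for any other action.

Take a three-player path into $\mathcal C$ in the graph of $g$. In the graph of $g'$, all $k$ pairs can follow the first pair's part of this path, because they use the same automata. The observer can then follow his part as well. We reach a state in which all pairs are in $\Pi$ and the observer is in $O$.

The set of such states is closed. At each of them, (7) shows that the $\omega_j$ can all be 0 and can all be 1. From each of them we can therefore reach a state in which the observer is at $q^*$. In particular, he is at $q^*$ in some reachable recurrent state of this set.

At that state, the $\omega_j$ are not all equal with probability at least $1-2(1-\kappa)^k$. By switching to $a^*$ the observer gains at least $(1-1/m)(1-2(1-\kappa)^k)$, which exceeds $\varepsilon'$ by (6). Hence $g'$ is not solved. ∎

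### Proof of Proposition 7

Run one pass from the proof of Theorem 3, and assume the event in the claim. By counting turns, every player learns the number of players and his own rank. The players can now broadcast bits, in order of rank, through polls of singletons.

The rest is the exhaustive search of [8] and [2]. The players announce their numbers of actions. They play all profiles in lexicographic order, and each records his payoffs rounded down to multiples of $\varepsilon/4$. They then go through a finite grid of mixed profiles that contains a Nash $\varepsilon/2$-equilibrium of every game on $A$. At each grid point, each player announces whether he is $\varepsilon/2$-best replying in the rounded game. The first point accepted by everyone is played forever. It is a Nash $\varepsilon$-equilibrium of $u$.

Apart from the digit position, everything stored ranges over a set whose size depends only on $n,m,\varepsilon$. The number of states is therefore $O(K)=O(\log(1/\eta))$. ∎

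## 8 Discussion

1. Our results are consistent with the formal statements of [2]. That paper also considers the class $\mathcal D_\delta$ of games of bounded size in which each player's payoffs are at least $\delta$ apart. Its Proposition 8 and Theorem 12 do separate pure from approximate equilibria on this class. Theorems 3 and 6 show that the separation depends on fixing that class. It disappears if one may discard any set of small measure, and, with enough players, also if one may discard only a null set.

2. Corollary 4 gives the exact order of the number of states for pure equilibria and fixed $A$. When $n$ grows, and for $\varepsilon$-equilibria, we determine only the number of bits: asymptotically for deterministic updates, and within a factor of $2+o(1)$ for random updates. The exact order of the number of states in these cases remains open. We also do not determine the least $n_0$ in Theorem 6.

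3. The constructions use a common starting time and exact observation of payoffs, as do those of [2]. They are not meant as models of behavior. It remains open whether a natural adaptive rule can lead to pure equilibria with frequency 1 outside an arbitrarily small set of games.
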